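# When Is Leave-One-Out Free? The Communication Cost of Optimal-Transport Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

LAVA (Just et al., 2023) values $N$ training points using the dual solution of one optimal transport problem against $M$ validation points. These values are meant to predict, at no extra cost, the leave-one-out (LOO) change in the transport distance. We determine how far this prediction can be improved, for unregularized transport with uniform weights, a fixed cost matrix, and $N>M\ge2$.

The answer depends on the arithmetic of the two sizes. **(1)** We find the exact range on which LAVA's linear prediction is guaranteed to hold. Its values equal the LOO values for all costs if and only if $M\mid N-1$. **(2)** Suppose that two sellers hold the rows of a cost matrix of bounded precision. Up to polylogarithmic factors, LAVA needs $N$ bits of communication, whereas the exact LOO ranking needs $N+MD$ bits in the worst case. That many bits also suffice. Here $D$ is an explicit Diophantine quantity. It equals $1$ when $M\mid N-1$, equals $M$ when $M\mid N$, and has order $\sqrt M$ for most $N$. **(3)** When $M\mid N$ and costs lie in $[0,1]$, additive error $\varepsilon\le1/4$ costs $N+M\min\{M,\varepsilon^{-2}\}$ bits, again up to polylogarithmic factors.

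## 1 Introduction

A basic measure of a training point's value is what is lost when it is deleted. Computing this for every point usually means solving one problem per point. Just et al. (2023) avoid the repetition. They measure a training set by a class-wise optimal transport (OT) distance to a validation set, and read a *calibrated gradient* for each point from one dual solution. In their experiments, this gradient stays exact when a point's mass changes by roughly 5–25%, with no apparent dependence on dataset size.

This raises two questions. Can the range of exactness be guaranteed, and extended to a full deletion? If not, can some other method obtain the true LOO values for about the price of one solve? Our contributions are as follows, all for $N>M\ge2$ and a fixed cost matrix.

**The guaranteed range.** We compute it for every pair of sizes. Its two-sided radius is always below $2/M$. It nevertheless reaches a full deletion when $M\mid N-1$, and only then.

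**A lower bound for every method, with a matching protocol.** We study a marketplace in which two sellers hold the training points. The communication complexity of exact LOO valuation is $\widetilde\Theta(N+MD)$, where $D$ measures how well $(N-1)/M$ can be approximated from above by fractions. For most comparable sizes this is $\widetilde\Theta(M^{3/2})$, strictly between the cost of one solve and the cost of revealing the matrix. The lower bound is unconditional and allows randomization.

**The price of approximation.** When $M\mid N$, as in LAVA's main experiments, we also determine the cost of additive error $\varepsilon$ up to polylogarithmic factors.

## 2 Predicting Deletions via Calibrated Gradients

### 2.1 Transport-Based Values

**The distance.** LAVA compares two labeled points by a feature distance plus a multiple of the Wasserstein distance between their classes. Let $C\in\mathbb R^{N\times M}$ be the resulting matrix, with training points as rows and validation points as columns. As in LAVA's sensitivity analysis, $C$ stays fixed when masses change. For a probability vector $w$ on the rows, put

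$$\mathrm{OT}(w)=\min\Big\{\langle C,\pi\rangle:\ \pi\ge0,\ \sum_j\pi_{ij}=w_i,\ \sum_i\pi_{ij}=\tfrac1M\Big\}.$$

**Two notions of value.** Let $\mu$ be uniform on all rows, and let $\mu^{-i}$ be uniform on the rows other than $i$. Let $(f,g)$ be an optimal dual solution at $\mu$. The LOO value and the calibrated gradient are

$$L_i=N\big(\mathrm{OT}(\mu^{-i})-\mathrm{OT}(\mu)\big),\qquad \gamma_i=f_i-\frac1{N-1}\sum_{u\ne i}f_u .$$

LAVA assigns the value $-\gamma_i$, which is the first-order prediction of $L_i$.

### 2.2 The Guaranteed Range Depends on Arithmetic

For $-1\le\tau\le N-1$, let $\Phi_i(\tau)$ be the distance when point $i$ has mass $(1+\tau)/N$ and the others share the rest equally. Deletion corresponds to $\tau=-1$.

**Theorem 1.** *Let $N>M\ge2$.*

*(a) Suppose $\gcd(N,M)=1$, and let $\alpha\in\{1,\dots,N-1\}$ satisfy $\alpha M\equiv-1\pmod N$. For every $C$ and $i$,*

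$$\Phi_i(\tau)=\Phi_i(0)+\frac{\tau\gamma_i}{N}\qquad\text{for}\qquad-\frac{N-1}{M\alpha}\le\tau\le\frac{N-1}{M(N-\alpha)}.\tag{1}$$

*(b) Take one label, squared distance on the real line, distinct training points and distinct validation points. Let $i$ be the leftmost training point. If $\gcd(N,M)=1$, the interval in (1) is maximal. Otherwise $\Phi_i$ is not differentiable at $0$.*

*(c) If $M\mid N-1$, then $L=-\gamma$ for every $C$. Otherwise, on every dataset in (b), no optimal dual solution gives $L=-\gamma$.*

All proofs are in Appendix A. One of $\alpha$ and $N-\alpha$ is at least $N/2$, so no two-sided radius as large as $2/M$ can be guaranteed. This does not contradict measurements on particular datasets, but it rules out a size-independent guarantee.

## 3 The Cost of Valuing Every Datapoint

Theorem 1 concerns one estimator. We now allow any method.

### 3.1 Exact Values

**The marketplace.** The rows of $C$ are divided between two sellers according to a public partition. Entries lie in $[0,1]$ and are multiples of $2^{-B}$. The sellers may use public randomness and unlimited computation, and they post messages on a board. A buyer who sees only the board and the randomness must answer correctly with probability at least $2/3$.

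The cost is the number of bits posted, in the worst case over matrices and partitions. Tildes hide factors polynomial in $B+\log N$. One exact solve, and hence LAVA, costs $\widetilde O(N)$ bits (Blikstad et al., 2022; see Lemma 5).

**The governing quantity.** Call a pair of positive integers $(b,e)$ *admissible* if $M\mid b(N-1)+e$. Define

$$\lambda=\min\{\max(b,e):(b,e)\text{ admissible}\},\qquad D=\frac M\lambda\in[1,M].$$

To interpret this, scale a deletion problem so that each training point supplies $M$ units and each validation point demands $N-1$. An admissible pair describes a cluster with $b$ validation points and $e$ spare units. Up to a constant factor, $D$ is the largest number of disjoint clusters whose spare units can all go toward replacing one deleted point.

**Theorem 2.** *Let $N>M\ge2$.*

*(a) All of $L_1,\dots,L_N$ can be computed exactly with $\widetilde O(N+MD)$ bits.*

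*(b) Sorting the points by $L_i$, with ties broken arbitrarily, requires $\Omega(N+MD/\log M)$ bits. If $D\ge100\ln M$, it requires $\Omega(N+MD)$ bits. Both bounds hold already for $C\in\{0,1\}^{N\times M}$.*

**Proposition 3.** *We have $D=1$ if $M\mid N-1$, and $D\ge\gcd(N,M)$ always. For $0<\delta\le1/2$, all but at most $3\delta M$ residues of $N$ modulo $M$ satisfy $\delta\sqrt M\le D\le\sqrt M/\delta$.*

**The hard instances are LAVA instances.** Use one label. Place validation point $j$ at half the $j$-th unit vector of $\mathbb R^{M+1}$. Represent a binary row by

$$x_i=\Big(-C_{i1},\dots,-C_{iM},\ \sqrt{M-\textstyle\sum_jC_{ij}}\Big).$$

The squared distance is $M+\frac14+C_{ij}$. Since $C_{ij}$ takes only two values, both the Euclidean distance and its square are increasing affine functions of it. The label term adds a constant. If that term is instead recomputed after each deletion, it multiplies the feature transport distance by a constant. The ranking is the same in all these cases.

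**Consequences for a single machine.** Two natural kinds of algorithm inherit the lower bound on ranking.

- Suppose an algorithm accesses $C$ only through exact OT solves with positive $O(\log N)$-bit integer marginals, and works whichever optimal basis is returned. It needs $\widetilde\Omega(MD/N)$ solves, because Lemma 5 simulates each with $\widetilde O(N)$ bits.
- Suppose an algorithm scans the rows repeatedly with $\widetilde O(N)$ bits of memory, as finite-precision Sinkhorn iterations can. It needs $\widetilde\Omega(MD/N)$ scans, because the sellers can order the rows by owner and exchange the memory state.

### 3.2 Approximate Values When $M$ Divides $N$

**Theorem 4.** *Let $N>M\ge2$, $M\mid N$ and $0<\varepsilon\le1/4$. Estimating every $L_i$ to additive error $\varepsilon$ requires $\Omega(N+M\min\{M,\varepsilon^{-2}\})$ bits, and $\widetilde O(N+M\min\{M,\varepsilon^{-2}\})$ bits suffice.*

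At these sizes, the LOO values can be written using an average of $M$ shortest-path computations. The protocol samples from this average, and the lower bound shows that sampling is essentially optimal.

## 4 Examples

The table evaluates $D$ at two size pairs used by Just et al. and at three nearby pairs.

| $N$ | $M$ | Best $(b,e)$ | $D$ |
|---|---|---|---|
| 50,000 (CIFAR-10) | 10,000 | $(1,1)$ | 10,000 |
| 50,001 | 10,000 | $(1,10000)$ | 1 |
| 50,002 | 10,000 | $(5000,5000)$ | 2 |
| 50,100 | 10,000 | $(100,100)$ | 100 |
| 35,888 (GTSRB) | 12,360 | $(114,42)$ | about 108 |

The CIFAR-10 sizes give the largest possible $D$. With one more training point, unregularized LAVA returns the exact LOO values. The GTSRB sizes are typical, since $\sqrt M\approx111$.

## 5 Related Work

LAVA has been extended to large datasets (Kessler et al., 2025), time series (Liu et al., 2026) and complementary labels (Mai et al., 2026). Li et al. (2024) study Wasserstein valuation of distributed data. Zhu et al. (2025) point out that Wasserstein-based scores can misrank points relative to LOO, and use a kernel discrepancy instead. We keep the transport distance and determine the cost of obtaining its true LOO values.

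Theorem 1 uses the classical degeneracy criterion for transportation polytopes (Klee and Witzgall, 1968). Its exact case parallels the fact that marginal contributions in assignment markets are dual prices (Leonard, 1983).

The closest algorithmic work is that of Bilò et al. (2022), who extend Suurballe and Tarjan (1984). They preserve $p$ cheapest edge-disjoint paths from one source to every vertex using $p$ incoming edges per vertex, which is optimal in general graphs. For our problem $p=M/\gcd(N-1,M)$, which is $M^{1-o(1)}$ for most $N$. Our protocol adapts their phased, Dijkstra-like search. The new ingredients are the replacement of $p$ by $O(D)$, typically $O(\sqrt M)$, and a lower bound that matches at every pair of sizes.

The single-solve protocol is due to Blikstad et al. (2022). The sampling in Theorem 4 follows Eppstein and Wang (2004).

## 6 Discussion and Outlook

Exact LOO valuation is as cheap to communicate as one transport solve precisely when $MD=\widetilde O(N)$. Several questions remain. **(1)** The protocol is optimized for communication, and we have not determined the optimal running time. **(2)** The hard instances use $M+1$ feature dimensions, so they do not settle low-dimensional or random data. **(3)** The upper bounds keep label distances fixed under deletion. **(4)** The approximate problem is settled here only when $M\mid N$.

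## Appendix A: Restatement of Results and Full Proofs

### A.1 Notation

Rows and columns are the nodes of a complete bipartite graph. A set of nodes is *balanced* if its supply equals its demand. Vertex plans are supported on forests, and they are integral when the marginals are. If no nonempty proper set is balanced, every vertex plan is supported on a spanning tree.

We view a difference $x-y$ of plans as a flow. It has an arc $u\to j$ where $x_{uj}>y_{uj}$, and an arc $j\to u$ where $x_{uj}<y_{uj}$. A directed path or cycle is identified with its $\pm1$ matrix.

The residual graph of $y$ has every arc $u\to j$, at the cost of the entry. It also has the reverse arc, at the negated cost, when $y_{uj}>0$. If $y$ is optimal, this graph has no negative cycle.

### A.2 Cited Results

1. A half-space whose interior omits the centroid of a convex body contains at most a $1-\exp(-1)$ fraction of its volume (Grünbaum, 1960).
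2. Deciding whether two subsets of an $n$-element set intersect requires $\Omega(n)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992).
3. Gap-Hamming asks whether two $\ell$-bit strings have distance at least $\ell/2+\sqrt\ell$ or at most $\ell/2-\sqrt\ell$. At a sufficiently small constant error, its information complexity is $\Omega(\ell)$ (Kerenidis et al., 2015). By the direct-sum property of information cost (Barak et al., 2013), solving $n$ instances, each with that error, requires $\Omega(n\ell)$ bits.

### A.3 The Guaranteed Range

**Theorem 1 (restated).** *For coprime sizes, (1) always holds and is maximal in the one-dimensional example. For other sizes that example has a kink at $0$. The identity $L=-\gamma$ holds for all costs exactly when $M\mid N-1$.*

*Proof.* Each row other than $i$ has mass $\omega(\tau)/M$, where

$$\omega(\tau)=\frac MN\Big(1-\frac{\tau}{N-1}\Big).$$

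(a) Fix $-1<\tau<N-1$, and suppose a nonempty proper set is balanced. By taking its complement if necessary, assume it omits $i$. If it has $a$ rows and $b$ columns, then $\omega(\tau)=b/a$ with $1\le a\le N-1$.

When $\omega(\tau)$ is not such a fraction, an optimal vertex plan is positive on a spanning tree. The dual is then unique up to an additive shift, and the same tree stays optimal near $\tau$.

Put $\beta=(\alpha M+1)/N$. The outer fractions in

$$\frac{M-\beta}{N-\alpha}<\frac MN<\frac\beta\alpha$$

have determinant $\beta N-\alpha M=1$. Every fraction strictly between them therefore has denominator at least $N$. These two values of $\omega$ correspond to the endpoints in (1). Hence $\Phi_i$ is affine on that interval, and its slope at $0$ is $\gamma_i/N$.

(b) Sort the training points $x_a$ and the validation points $x'_b$. The monotone coupling is optimal. Under it, the probability of lying to the right of both $x_a$ and $x'_b$ is

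$$\tfrac1M\min\{(N-a)\omega(\tau),\,M-b\}.$$

Expand the squared distance and use $-2\min(p,q)=|p-q|-p-q$. This gives

$$\Phi_1(\tau)=\text{affine}(\tau)+\frac1M\sum_{a<N}\sum_{b<M}(x_{a+1}-x_a)(x'_{b+1}-x'_b)\,\big|(N-a)\omega(\tau)-(M-b)\big|.$$

All coefficients are positive. So $\Phi_1$ has a kink at every interior $\tau$ where $\omega(\tau)$ has denominator at most $N-1$. (The numerator is then below $M$, because $\omega(\tau)<M/(N-1)$.) In the coprime case, this includes each endpoint of (1) that is interior to the domain. Otherwise it includes $\tau=0$.

(c) If $M\mid N-1$, then $\alpha=(N-1)/M$, and (1) reaches $\tau=-1$. Otherwise (b) gives a kink in $(-1,0]$.

Suppose nevertheless that some optimal dual gives $L=-\gamma$. Its objective is an affine lower bound on the convex function $\mathrm{OT}(w)$, and is exact at every $\mu^{-i}$. It is therefore exact on their convex hull, which is the set of probability vectors with all $w_i\le1/(N-1)$. This makes $\Phi_1$ affine on $[-1,1/(N-1)]$, a contradiction. ∎

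### A.4 The Exact Protocol

We include a proof of the single-solve bound in the form we need.

**Lemma 5** (after Blikstad et al., 2022). *Consider a transportation problem with $n$ nodes, nonnegative integer costs and positive integer marginals, all at most $W$. The sellers can make an optimal vertex plan, its cost entries and an optimal dual public using $O(n\log^2(nW))$ bits.*

*Proof.* Multiply the marginals by $n$, add $1$ to every row, and add the number of rows to the last column. A set that omits that column and contains $a$ rows has imbalance congruent to $a$ modulo $n$. Thus no nonempty proper set is balanced.

The flow on a tree edge changes from an integer $\phi$ to $n\phi\pm a$, where $a<n$. Hence a tree feasible for the new marginals is feasible for the old ones. It suffices to find an optimal tree for the new problem, since that tree also determines an optimal dual. Let $R$ be the new total mass.

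Post the entries of any feasible tree. Start with the body $[-2nW,2nW]^n$ of dual vectors, and repeatedly examine its centroid.

- If the centroid violates a constraint $f_u+g_j\le C_{uj}$, its owner posts the entry and the body is cut by that constraint.
- Otherwise keep the part where the dual objective is at least its value at the centroid.

After $O(n\log(nW))$ rounds, the volume is below $(4R)^{-n}$.

Suppose that the optimum restricted to the posted entries exceeds the true optimum. By integrality the excess is at least $1$. The restricted problem has an optimal dual $z\in[-nW,nW]^n$. Every point of $z-[0,1/(4R)]^n$ satisfies all posted constraints and has objective above the true optimum. No cut removes such a point, which contradicts the volume bound. So the posted entries contain an optimal tree. ∎

**Lemma 6.** *Let $x$ be the unique optimal plan for its marginals, and let $y$ be optimal for its own. Then the flow $x-y$ is acyclic. Suppose also that every row sum of $x$ is at least that of $y$, and every column sum of $x$ except that of column $v$ is at most that of $y$. Then $x_{uv}\ge y_{uv}$ for all $u$.*

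*Proof.* If $Z$ is a directed cycle of $x-y$, then $y+\eta Z$ and $x-\eta Z$ are feasible for small $\eta>0$. The first forces the cost of $Z$ to be nonnegative, and the second forces it to be negative.

Under the marginal assumptions, every node other than $v$ that has an incoming arc also has an outgoing arc. An arc leaving $v$ would therefore lead to a cycle. ∎

**Theorem 2(a) (restated).** *All LOO values can be computed with $\widetilde O(N+MD)$ bits.*

*Proof.* Add a slack column $0$ with zero costs. For $1\le v\le M$ and $0\le h\le M$, define problem $(v,h)$ as follows:

- every row supplies $M$;
- column $v$ demands $N-1+h$;
- column $0$ demands $M-h$;
- every other column demands $N-1$.

The problems with $h=0$ coincide.

**Step 1: uniqueness.** We use isolation, as in Klivans and Spielman (2001). Scale the costs to integers and multiply them by $3N^6M+1$. Add to each entry an independent public random integer in $[1,3N^5]$. An integral plan of mass at most $NM$ that is optimal for the new costs is optimal for the old ones.

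Fix one problem and all costs but one. The optimum is a concave piecewise-linear function of the remaining cost, with slopes in $\{0,\dots,M\}$. Two optimal plans can differ in that entry only at one of its at most $M$ kinks. By a union bound, all the problems have unique optima except with probability at most

$$\frac{N(M+1)\,M\,(M^2+1)}{3N^5}\le\frac13.$$

Assume uniqueness. Write $x^{v,h}$ for the optimal plans and $x^0=x^{v,0}$.

Use Lemma 5 to publish $x^0$ and an optimal dual, and subtract the dual from the costs. This changes no optimal plan. The resulting costs $\bar c$ are nonnegative and vanish on the support of $x^0$. Put $F(v,h)=\bar c(x^{v,h})$.

**Step 2: few entries matter.** Let

$$E=\{(u,v):v\ge1,\ x^{v,M}_{uv}>0\}.$$

By Lemma 6, every $x^{t,h}$ is supported on $E$ and column $0$. The same lemma shows that every optimal deletion plan, scaled to supplies $M$ and demands $N-1$, is supported on $E$. We claim that

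$$|E|\le N+M+2MD.\tag{2}$$

The support of $x^0$ has at most $N+M$ entries. Fix $v$, and suppose $E$ has $r$ further entries in column $v$. Since $x^{v,M}_{uv}\ge x^0_{uv}$ for all $u$, these entries carry at most $M$ units in total in $x^{v,M}$.

The support of $x^{v,M}$ is a forest in which column $0$ is isolated. Removing one of the $r$ entries cuts off a branch away from $v$. If that branch has $a$ rows and $b$ columns, the entry carries

$$e=aM-b(N-1)\ge1.$$

If $r\ge2$, then $e<M$, so $b\ge1$ and $(b,e)$ is admissible. The branches are disjoint, which gives

$$r\lambda\le\sum(b+e)\le2M.$$

Thus $r\le2D$. This also holds when $r\le1$, and (2) follows.

**Step 3: finding the entries.** Maintain a public set $H$ of entries, initially column $0$ and the support of $x^0$. Run phases $h=1,\dots,M$. At the start of phase $h$, the set $H$ supports every $x^{v,h-1}$, so every $F(v,h-1)$ is public.

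Call $(u,v)\notin H$ a *candidate* if adding it strictly lowers the optimum of problem $(v,h)$ restricted to $H$. An infeasible problem has optimum $+\infty$. The candidate's *key* is the new restricted optimum minus $F(v,h-1)$. The owner of row $u$ can compute it.

In each round, each seller posts its candidate of least key, if it has one, together with the cost and the key. The better of the two joins $H$. The phase ends when no candidate remains.

Call $v$ *unfinished* if $H$ does not support $x^{v,h}$. Put

$$\Delta(v)=F(v,h)-F(v,h-1),$$

and let $\Delta^*$ be its minimum over unfinished columns. The column of every candidate is unfinished, so every key is at least $\Delta^*$. A candidate $(u,v)$ with key $\Delta^*$ achieves the unrestricted optimum. By uniqueness it is used by $x^{v,h}$, and hence lies in $E$.

It remains to show that such a candidate exists whenever some column is unfinished.

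**Step 4: a candidate with key $\Delta^*$ exists.** Choose an unfinished $t$ with $\Delta(t)=\Delta^*$, and put $y=x^{t,h-1}$. The flow $x^{t,h}-y$ is integral and acyclic, so it is a simple path $P$ from column $0$ to $t$. It is a shortest path in the residual graph of $y$, and its cost is $\Delta^*$.

Let $(u,v)$ be the first entry of $P$ outside $H$. Since $y_{uv}=0$, it is traversed from $u$ to $v$. Lemma 6 gives $x^{v,h}_{uv}\ge x^{t,h}_{uv}>0$, so $v$ is unfinished. Split $P$ at $v$ into $P_1$ followed by $P_2$.

*First, $\bar c(P_2)\ge0$.* Assume $v\ne t$, since otherwise $P_2$ is empty. The integral flow $y+P_2-x^0$ has a source at $v$ and its only sink at $t$. It therefore contains a directed simple path $Q$ from $v$ to $t$. This path decreases only entries used by $x^0$, so $\bar c(Q)\ge0$. Also, $y+P_2-Q$ is feasible for $(t,h-1)$. Optimality of $y$ gives $\bar c(P_2)\ge\bar c(Q)\ge0$.

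*Second, with $z=x^{v,h-1}$, the matrix $z+P_1$ is nonnegative.* The flow $z-y$ is either zero or an acyclic integral flow from $t$ to $v$. Suppose it touches a node of $P_1$ other than $v$, and let $w$ be the last such node. Let $P'$ be the part of $P_1$ from $w$ to $v$. Let $Q'$ be a directed path of $z-y$ from $w$ to $v$.

Both paths lie in the residual graph of $y$, and $P'$ is part of a shortest path. Hence $\bar c(P')\le\bar c(Q')$.

Moreover, $z=y$ on every entry of $P'$. For $(u,v)$, both are zero. Every other entry meets an interior node of $P'$, which $z-y$ does not touch.

Thus $z-Q'+P'$ is feasible for $(v,h-1)$, costs no more than $z$, and uses $(u,v)$. This contradicts uniqueness. So no such $w$ exists, $z=y$ on all entries of $P_1$, and $z+P_1\ge0$.

The plan $z+P_1$ is feasible for $(v,h)$ and is supported on $H\cup\{(u,v)\}$. By the first claim, its cost is at most

$$F(v,h-1)+\Delta^*\le F(v,h).$$

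It is therefore the unique optimum, and $(u,v)$ is the required candidate.

**Step 5: the cost.** By (2), the phases take $O(N+MD)$ rounds in total, each of $O(B+\log N)$ bits. The protocol aborts if it exceeds this budget, which can happen only if uniqueness fails.

At the end, $H\supseteq E$, so the buyer can solve every deletion problem on $H$. One more use of Lemma 5 gives $\mathrm{OT}(\mu)$. ∎

### A.5 The Lower Bound

**Lemma 7.** *Let $N>M\ge16$, let $(b,e)$ be admissible, and let $\ell\ge1$ be an integer with $\ell\max(b,e)\le M/12$. Assume that $\ell\ge8\ln M$ or $M\mid N$.*

*Then there is a set $T$ of at least $M/72$ columns, with a designated row $i(v)$ for each $v\in T$, such that the following holds. Given $X,Y\in\{0,1\}^{\ell\times T}$ respectively, the sellers can form a binary cost matrix, without communicating, for which*

$$L_{i(v)}=K+\frac{Ne}{M(N-1)}\,I_v,\qquad I_v=\sum_{q=1}^{\ell}X_{qv}Y_{qv},\tag{3}$$

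*where $K$ does not depend on $v$.*

*Proof.* Use supplies $M$ and demands $N-1$, and write $N-1=kM+s$ with $0\le s<M$. Then $k\ge1$. Also $s\ge1$, because $(b,e)$ is admissible and $e<M$. Every entry not specified below has cost $1$.

**Blocks.** A block has $b$ columns and $a=(b(N-1)+e)/M\ge2$ rows, and all its internal costs are zero. It can serve its own columns and leave its $e$ spare units at any one of its rows.

Create $\ell$ *data blocks*, indexed by $q\in[\ell]$, and $2\ell$ *code blocks*, indexed by $[\ell]\times\{0,1\}$. Together they use at most $M/4$ columns and $N/4$ rows.

**Groups.** Put

$$m=\Big\lceil\frac{e\ell}{4s}\Big\rceil,\qquad p=\Big\lceil\frac{2e\ell}{s}\Big\rceil-1.$$

A group has $m$ *target* columns and $p$ *padding* columns. Each of these columns has $k$ private rows at cost zero. One shared row has cost zero to every column of the group. We will use

$$(m-1)s\le\frac{e\ell}4,\qquad(p+1)s\ge2e\ell,\qquad(m+p)s\le M.\tag{4}$$

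The first two inequalities are immediate. For the third, $m+p=1$ if $s\ge2e\ell$. Otherwise $(m+p)s<s+\frac94e\ell<\frac{17}4e\ell<M$.

We also have $m+p\le9m$ and $m+p<1+3M/16\le M/4$. Create $\lfloor M/(4(m+p))\rfloor$ groups. They use at most $M/4$ columns and $N/2$ rows, and contain at least $M/72$ targets. Let $T$ be the set of targets, and let $i(v)$ be a private row of $v$. Fill up to $N$ rows and $M$ columns with nodes that have no zero entry.

**Connections.** Give the targets within each group words $\sigma_v\in\{0,1\}^\ell$ at pairwise Hamming distance at least $\ell/4$. By Hoeffding's inequality, greedy selection provides at least $\exp(\ell/8)$ such words. This suffices if $\ell\ge8\ln M$. If $M\mid N$, then $s=M-1$ and $m=1$, so one word suffices.

All rows of code block $(q,\sigma_v(q))$ have cost zero to $v$. In data block $q$, the first row has cost $X_{qv}$ to $v$, and the second row has cost $Y_{qv}$. The second seller owns these second rows, and the first seller owns all other rows. Exactly $2\ell-I_v$ blocks have a zero entry to $v$. Call them *adjacent* to $v$.

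**Deleting $i(v)$.** The optimal cost equals the least demand left unmet by a partial plan on zero entries. The filler columns contribute a fixed amount. We claim that the rest contributes exactly

$$(p+1)s-(2\ell-I_v)e,\tag{5}$$

which is nonnegative by (4).

For the lower bound, take column $v$, the padding columns of its group, and the columns of its adjacent blocks. Only the following rows reach them at cost zero: $k(p+1)-1$ private rows, the shared row, and the rows of those blocks. Their demand exceeds this supply by (5).

For the upper bound, let every block serve its own columns. Every other group can serve itself, by (4). In the group of $v$, proceed as follows.

1. Each remaining private row serves its own column.
2. The shared row gives $s$ units to each padding column and the rest to $v$. Column $v$ then lacks $(p+1)s$ units.
3. Each adjacent block gives its $e$ spare units to $v$.
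4. Each other target draws its missing $s$ units evenly from its code blocks that are not adjacent to $v$.

In the last step, each target has at least $\ell/4$ such blocks. Each block therefore supplies at most $4(m-1)s/\ell\le e$ units. The unmet demand is exactly (5).

Thus $M(N-1)\,\mathrm{OT}(\mu^{-i(v)})$ equals $eI_v$ plus a term independent of $v$. This proves (3). ∎

**Theorem 2(b) (restated).** *Ranking by LOO value requires $\Omega(N+MD/\log M)$ bits, and $\Omega(N+MD)$ bits if $D\ge100\ln M$.*

*Proof.* First take constant rows $C_{ij}=\xi_i\in\{0,1\}$, with exactly $\lfloor N/2\rfloor$ ones. Then

$$L_i=\frac N{N-1}(\bar\xi-\xi_i),\tag{6}$$

where $\bar\xi$ is the mean of the $\xi_i$. The ranking determines $\xi$, so Fano's inequality gives $\Omega(N)$ bits. This proves the theorem when $D<100\ln M$.

Otherwise $M\ge D\ge100\ln M$, which forces $M>600$. Apply Lemma 7 with a pair attaining $\lambda$ and with $\ell=\lfloor D/12\rfloor\ge8\ln M$.

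By (3), the highest-ranked designated row maximizes $I_v$. The sellers exchange their $\ell$ bits for that target and learn whether $X$ and $Y$ intersect anywhere. This solves set disjointness on $\ell|T|=\Omega(MD)$ elements with only $O(\ell)$ additional bits. ∎

### A.6 Typical Sizes

**Proposition 3 (restated).** *$D=1$ if $M\mid N-1$, and $D\ge\gcd(N,M)$. For $0<\delta\le1/2$, at most $3\delta M$ residues violate $\delta\sqrt M\le D\le\sqrt M/\delta$.*

*Proof.* If $M\mid N-1$, admissibility forces $M\mid e$, so $\lambda=M$. The pair $b=e=M/\gcd(N,M)$ is always admissible. This proves the first two claims.

Let $s=(N-1)\bmod M$. For fixed $(b,e)$, the congruence $bs+e\equiv0\pmod M$ has $\gcd(b,M)$ solutions if $\gcd(b,M)\mid e$, and none otherwise. Summing over $b,e\le\delta\sqrt M$ shows that at most $\delta^2M$ residues have $\lambda\le\delta\sqrt M$.

For the other direction, take consecutive Farey fractions of order $\lfloor\sqrt M\rfloor$ with

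$$\frac{a'}{b'}\le\frac sM<\frac ab.$$

Their difference is $1/(bb')$, and $b+b'>\sqrt M$. The pair $(b,aM-bs)$ is admissible, and $aM-bs\le M/b'$.

So $\lambda>\sqrt M/\delta$ forces $b'<\delta\sqrt M$, and hence $b>\sqrt M/2$. For each such $b'$ there are at most $b'$ choices of $a'$. Each corresponding interval contains at most $1+2\sqrt M/b'$ values of $s/M$. This accounts for at most $(\delta^2+2\delta)M$ residues.

The two exceptional sets together have size at most $(2\delta^2+2\delta)M\le3\delta M$. ∎

### A.7 Approximate Values

**Theorem 4 (restated).** *If $M\mid N$, additive error $\varepsilon\le1/4$ requires $\Omega(N+M\min\{M,\varepsilon^{-2}\})$ bits, and this is attained up to polylogarithmic factors.*

*Proof of the upper bound.* Apply Lemma 5 with supplies $1$ and demands $N/M$. This publishes an optimal assignment $u\mapsto j(u)$ and a dual $(f,g)$. Give the arc from column $j$ to column $j'$ the length

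$$\min_{u:\,j(u)=j}(C_{uj'}-C_{uj}).$$

This length lies between $g_{j'}-g_j$ and $1$. There is therefore no negative cycle, and all shortest-path distances $\operatorname{dist}(j,j')$ lie in $[-1,1]$.

Delete row $i$, put $v=j(i)$, and multiply the remaining assignment by $M$. Every column other than $v$ now receives one unit more than $N-1$. Route these units to $v$ along a shortest-path tree. Each tree arc carries at most $M-1$ units, taken from a row not assigned to $v$, so the resulting plan is feasible.

The dual solution

$$g'_j=-\operatorname{dist}(j,v),\qquad f'_u=C_{u,j(u)}-g'_{j(u)}$$

is feasible and is tight on this plan. Hence the plan is optimal, and computing its cost gives

$$L_i=\frac N{N-1}\Big(\mathrm{OT}(\mu)-C_{iv}+\frac1M\sum_j\operatorname{dist}(j,v)\Big).$$

For one source $j$, the sellers can run Dijkstra's algorithm on the lengths reduced by $g$. In each of $M$ rounds, each seller posts its best arc leaving the settled set. This costs $\widetilde O(M)$ bits.

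By Hoeffding's inequality and a union bound, $O(\varepsilon^{-2}\log M)$ random sources estimate all the averages to within $\varepsilon/2$. If this number exceeds $M$, use all sources.

*Proof of the lower bound.* Equation (6) again gives $\Omega(N)$. Put

$$\ell=\big\lfloor\min\{(100\varepsilon)^{-2},\,M/12\}\big\rfloor.$$

If $\ell$ is below a sufficiently large constant, the bound $\Omega(N)$ suffices. Otherwise apply Lemma 7 with

$$b=e=\lfloor M/(12\ell)\rfloor\ge M/(24\ell).$$

This pair is admissible because $M\mid N$. Reserve one target, and set its columns of $X$ and $Y$ to zero.

By (3), subtracting the estimate for the reserved target determines every other $I_v$ to within

$$2\varepsilon M/e\le48\varepsilon\ell<\sqrt\ell/2.$$

The sellers also post the Hamming weights of their strings, using $O(M\log\ell)$ bits. The Hamming distance for target $v$ is the sum of the two weights minus $2I_v$, so it is known with error below $\sqrt\ell$.

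This solves $|T|-1$ instances of Gap-Hamming. A constant number of repetitions reduces the error to the constant required in Section A.2. The protocol must therefore use $\Omega(M\ell)$ bits. ∎
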